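# A short proof of the existence and uniqueness of the "invelope" of integrated Brownian motion $+\,t^4$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Groeneboom, Jongbloed and Wellner showed that integrated two-sided Brownian motion $+\,t^4$ almost surely has exactly one "invelope", the process behind the limit theory for estimators of convex functions. We give a short deterministic proof. It works when the Brownian path is replaced by any continuous function of at most linear growth, so the only probability needed is the strong law of large numbers. Uniqueness follows from a bound for one cubic polynomial and an integration by parts. Existence follows by minimizing an energy for periodic paths and passing to the limit.

*AMS subject classifications.* Primary 62G05; secondary 60G15, 49J40.

*Key words and phrases.* Convex function, integrated Brownian motion, invelope, obstacle problem.

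## 1. Introduction

Suppose that a density or a regression function is to be estimated under a shape restriction alone. If the function is monotone, the local limit theory is governed by the greatest convex minorant of $W(t)+t^2$, where $W$ is two-sided Brownian motion; see Prakasa Rao (1969) and Brunk (1970). This minorant is a supremum of affine functions, so its definition causes no difficulty.

If the function is convex, the minorant is replaced by a function $H$ lying above
$$Y(t)=\int_0^t W(s)\,ds+t^4 ,$$
whose second derivative is convex and changes slope only where $H$ touches $Y$. This description is implicit. That it determines exactly one function, the "invelope", is the main theorem of Groeneboom, Jongbloed and Wellner (2001a), referred to below as GJW. (We use the numbering of the preprint version.) The limit theory in Groeneboom, Jongbloed and Wellner (2001b) rests on this theorem.

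GJW first solve a least squares problem over convex functions on $[-c,c]$ and characterize its solution, which requires a study of the endpoints. They then bound the distance between points of touch by martingale inequalities, prove tightness of the solutions and of their derivatives, and let $c\to\infty$. For uniqueness they compare least squares criteria on two families of random intervals, in several cases, and control the resulting boundary terms in probability. Related processes were later studied by Chen and Wellner (2016) on a compact interval, and by Doss and Wellner (2019) under an additional constraint. Ghosal and Sen (2017) state a version for other polynomial drifts and refer to the steps of GJW for the proof. We know of no simpler proof of the theorem than the original one.

Our proof, given in section 2, fixes the path and works with $H$ itself rather than with $H''$. The conditions on $H$ say that $H\ge Y$, that $H^{(4)}\ge0$, and that $H^{(4)}=0$ where $H>Y$. They describe an elastic beam resting on the obstacle $Y$. Three observations then suffice.

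1. Every invelope satisfies $H-Y=O(|t|^{4/3})$.
2. The difference $D$ of two invelopes satisfies $D\,D^{(4)}\le0$. A function with this property that grows more slowly than $|t|^{3/2}$ is affine.
3. For a periodic path, an invelope is obtained by minimizing an energy over one period. The conditions on $H$ are preserved under limits.

No boundary conditions, tightness arguments or estimates of $H''$ and $H^{(3)}$ for the approximating solutions are needed.

Several ingredients are not new. Testing the cubic between two points of touch at the midpoint is the idea of Lemmas 3 and 4 of GJW. The sign in observation 2 underlies their Lemma 6, and they also use the Arzelà–Ascoli theorem for existence. The variational treatment of fourth order obstacle problems is classical; see Caffarelli and Friedman (1979). The cutoff argument in our Lemma 2 is the standard derivation of a Liouville theorem from a Caccioppoli inequality; see Giaquinta (1983). What we add is the pathwise growth bound and the periodic approximation, which allow these tools to replace the probabilistic analysis. No result of GJW is used.

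## 2. The limit problem: existence and uniqueness of the solution

For a continuous function $w:\mathbb R\to\mathbb R$, put
$$Y_w(t)=\int_0^t w(s)\,ds+t^4,\qquad t\in\mathbb R. \tag{2.1}$$
A function $H:\mathbb R\to\mathbb R$ is called an *invelope* of $Y=Y_w$ if

(i) $H(t)\ge Y(t)$ for all $t\in\mathbb R$;

(ii) $H$ has a convex second derivative;

(iii) $\int_{\mathbb R}\{H(t)-Y(t)\}\,dH^{(3)}(t)=0$.

The theorem of GJW reads as follows.

**Theorem 1.** *Let $W$ be standard two-sided Brownian motion with $W(0)=0$. With probability one, $Y_W$ has exactly one invelope $H$. It is a random continuous function, given by a Borel measurable function of $W$.*

For $t\le0$, GJW write $\int_t^0$ instead of $\int_0^t$. This replaces $W(t)$ by $\operatorname{sgn}(t)W(t)$, which is again a standard two-sided Brownian motion, so both conventions are covered.

We deduce Theorem 1 from a deterministic statement. Give $C(\mathbb R)$ the topology of uniform convergence on compacta and, for $K>0$, define the closed set
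$$\mathcal W_K=\{w\in C(\mathbb R):\ |w(t)|\le K(1+|t|)\text{ for all }t\}.$$

**Theorem 2.** *For each $w\in\mathcal W_K$, the function $Y_w$ has exactly one invelope $H_w$. The map $w\mapsto H_w$ is continuous from $\mathcal W_K$ to $C(\mathbb R)$.*

It is convenient to restate (ii) and (iii). A distribution on $\mathbb R$ has a nonnegative second derivative if and only if it is a convex function [Hörmander (1983), section 4.1]. So for continuous $H$, condition (ii) says that the distribution $H^{(4)}$ is nonnegative. In that case $H\in C^2$, and $H^{(4)}$ is the measure $dH^{(3)}$. Given (i), condition (iii) says that this measure vanishes on the open set $\{H>Y\}$. Hence a continuous function $H\ge Y$ is an invelope if and only if, for $\varphi\in C_c^\infty(\mathbb R)$,
$$\int H\varphi^{(4)}\,dt\ge0\quad\text{whenever }\varphi\ge0, \tag{2.2}$$
$$\int H\varphi^{(4)}\,dt=0\quad\text{whenever }\operatorname{supp}\varphi\subset\{H>Y\}. \tag{2.3}$$

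We start with the growth bound. A *point of touch* is a point at which $H=Y$.

**Lemma 1.** *Let $w\in\mathcal W_K$, let $H$ be an invelope of $Y=Y_w$, and put $G=H-Y$. Then the set of points of touch is unbounded above and below, and*
$$0\le G(t)\le C(1+|t|)^{4/3},\qquad |G'(t)|\le C(1+|t|),\qquad t\in\mathbb R, \tag{2.4}$$
*where $C$ depends only on $K$.*

**Proof.** The function $G$ is nonnegative and $C^1$, so $G=G'=0$ at points of touch. On each component of $\{G>0\}$, $H$ is a polynomial of degree at most three, by (2.3). Since $Y(t)/t^4\to1$ as $|t|\to\infty$, such a polynomial cannot stay above $Y$ on a half-line. So every component is bounded, which proves the first claim.

Let $(m-h,m+h)$ be a component, and let $M$ be the maximum of $|w|$ on its closure. There $H'$ has degree at most two, and $Y'(t)=w(t)+4t^3$. We can therefore write, for $|s|\le1$,
$$G'(m+hs)=4h^3(s-s^3)+r(s),\qquad r(s)=q(s)-w(m+hs), \tag{2.5}$$
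where $q$ is a polynomial of degree at most two.

Since $G$ and $G'$ vanish at $m\pm h$, we have $r(\pm1)=0$ and $\int_{-1}^1r=0$. Thus $|q(\pm1)|\le M$ and $|\int_{-1}^1q|\le2M$. Write $q(s)=\ell(s)+\lambda(1-s^2)$ with $\ell$ affine. Then $|\ell|\le M$ on $[-1,1]$ and $\frac43|\lambda|\le4M$, so that $|r|\le5M$.

At the midpoint, (2.5) now gives
$$0\le G(m)=-h\int_0^1G'(m+hs)\,ds\le h\,(5M-h^3).$$
Using $|s-s^3|\le\frac12$ in (2.5), we conclude that on the component
$$h^3\le5M,\qquad |G'|\le15M,\qquad G\le15Mh. \tag{2.6}$$

Finally, let $t$ lie in the component, so that $M\le K(1+|t|+2h)$. Either $h\le1+|t|$, or else $h^3\le5M\le15Kh$ and $h\le\sqrt{15K}$. In both cases $M\le C_1(1+|t|)$, with $C_1$ depending only on $K$. Inserting this in (2.6) yields (2.4). $\square$

The exponent $4/3$ is smaller than $3/2$, and this gives uniqueness.

**Lemma 2.** *If $w\in\mathcal W_K$, then $Y=Y_w$ has at most one invelope.*

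**Proof.** Let $H_1$ and $H_2$ be invelopes and put $D=H_1-H_2$. By (i),
$$D\le0\ \text{ on }\{H_1=Y\},\qquad D\ge0\ \text{ on }\{H_2=Y\}. \tag{2.7}$$
The nonnegative measure $dH_j^{(3)}$ is carried by $\{H_j=Y\}$. So for every nonnegative $\rho\in C_c^\infty(\mathbb R)$, two integrations by parts give
$$0\ge\int\rho D\,dD^{(3)}=\int(\rho D)''D''\,dt=\int\big\{\rho(D'')^2+2\rho'D'D''+\rho''DD''\big\}\,dt .$$
Since $(D')^2=\frac12(D^2)''-DD''$, the middle term contributes
$$-\int\rho''(D')^2\,dt=-\tfrac12\int\rho^{(4)}D^2\,dt+\int\rho''DD''\,dt .$$
Therefore
$$\int\rho(D'')^2\,dt\le\tfrac12\int\rho^{(4)}D^2\,dt-2\int\rho''DD''\,dt. \tag{2.8}$$

Fix $\psi\in C_c^\infty(-2,2)$ with $\psi=1$ on $[-1,1]$, and take $\rho(t)=\psi(t/R)^4$. Then $|\rho^{(4)}|\le AR^{-4}$ and $|\rho''|\le AR^{-2}\sqrt\rho$, where $A$ depends only on $\psi$. In particular,
$$2|\rho''DD''|\le\tfrac12\rho(D'')^2+2A^2R^{-4}D^2 .$$
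We insert this in (2.8) and move the term $\frac12\int\rho(D'')^2$ to the left. By Lemma 1, $|D(t)|\le C(1+|t|)^{4/3}$, so we obtain
$$\int_{-R}^R(D'')^2\,dt\le\frac{A+4A^2}{R^4}\int_{-2R}^{2R}D^2\,dt=O(R^{-1/3}),\qquad R\to\infty. \tag{2.9}$$
Hence $D''=0$, and $D$ is affine. By Lemma 1, each of the two sets in (2.7) is unbounded above and below. So $D\le0$ and $D\ge0$ on all of $\mathbb R$. $\square$

We turn to existence, beginning with periodic paths.

**Lemma 3.** *If $w$ is continuous and periodic, then $Y_w$ has an invelope.*

**Proof.** Let $p$ be a period and $\bar w$ the mean of $w$ over a period. The function $V(t)=\int_0^t\{w(s)-\bar w\}\,ds$ is $p$-periodic. Consider the Sobolev space of $p$-periodic functions $U$ with $U''\in L^2[0,p]$, with the Hilbert norm given by
$$\|U\|^2=\Big(\int_0^pU\,dt\Big)^2+\int_0^p(U'')^2\,dt .$$
Convergence in this norm implies uniform convergence, because $U'$ has a zero and $U$ attains its mean. So $\mathcal C=\{U:U\ge V\}$ is closed. It is also convex, and it contains the large constants. The functional
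$$J(U)=\int_0^p\big\{\tfrac12(U'')^2+24\,U\big\}\,dt$$
is convex and continuous. Its sublevel sets in $\mathcal C$ are bounded, since $\int_0^pU\ge\int_0^pV$ on $\mathcal C$. By weak compactness, $J$ attains its minimum over $\mathcal C$ at some $U$.

Put $H(t)=U(t)+\bar wt+t^4$, so that $H-Y_w=U-V\ge0$. For $\varphi\in C_c^\infty(\mathbb R)$, let $\tilde\varphi(t)=\sum_{k\in\mathbb Z}\varphi(t+kp)$. Then
$$\frac{d}{d\epsilon}J(U+\epsilon\tilde\varphi)\Big|_{\epsilon=0}=\int_{\mathbb R}\{U''\varphi''+24\varphi\}\,dt=\int_{\mathbb R}H\varphi^{(4)}\,dt .$$
If $\varphi\ge0$, then $U+\epsilon\tilde\varphi\in\mathcal C$ for all $\epsilon>0$, which gives (2.2). If $\operatorname{supp}\varphi\subset\{U>V\}$, then $U-V$ is bounded away from zero on $\operatorname{supp}\varphi$ and, by periodicity, on $\operatorname{supp}\tilde\varphi$. So $U+\epsilon\tilde\varphi\in\mathcal C$ for small $\epsilon$ of either sign, which gives (2.3). $\square$

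The last lemma provides both the passage to general paths and the measurability.

**Lemma 4.** *Let $w_n\to w$ in $\mathcal W_K$, and let $H_n$ be an invelope of $Y_{w_n}$. Then a subsequence of $(H_n)$ converges in $C(\mathbb R)$ to an invelope of $Y_w$.*

**Proof.** Clearly $Y_{w_n}\to Y_w$ in $C(\mathbb R)$. By (2.4), the functions $H_n-Y_{w_n}$ and their derivatives are bounded on compacta, uniformly in $n$. By the Arzelà–Ascoli theorem, $H_n\to H$ in $C(\mathbb R)$ along a subsequence. The limit satisfies $H\ge Y_w$ and (2.2). If $H>Y_w$ on the compact set $\operatorname{supp}\varphi$, then $H_n>Y_{w_n}$ on this set for all large $n$ in the subsequence. So (2.3) also passes to the limit. $\square$

**Proof of Theorem 2.** Let $w\in\mathcal W_K$. Define $w_n(t)=w(t)$ on $[-n,n]$ and $w_n(t)=w(2n-t)$ on $[n,3n]$, and extend $w_n$ with period $4n$. Then $w_n$ is continuous and bounded by $K(1+n)$. Since it agrees with $w$ on $[-n,n]$, we have $w_n\in\mathcal W_K$ and $w_n\to w$. By Lemmas 3 and 4, $Y_w$ has an invelope $H_w$, and by Lemma 2 it has no other.

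Now let $w_n\to w$ be any convergent sequence in $\mathcal W_K$. By Lemma 4 and uniqueness, every subsequence of $(H_{w_n})$ has a further subsequence converging to $H_w$. Hence $H_{w_n}\to H_w$. $\square$

**Proof of Theorem 1.** Almost surely, $W$ is continuous and $W(t)/t\to0$ as $|t|\to\infty$. So $W$ belongs almost surely to $\mathcal W=\bigcup_{K\in\mathbb N}\mathcal W_K$. By Theorem 2, $Y_w$ has exactly one invelope for each $w\in\mathcal W$. The map $w\mapsto H_w$ is continuous on each of the closed sets $\mathcal W_K$, and is therefore Borel measurable on $\mathcal W$. $\square$

The limit theory also uses $H^{(3)}(0)$, and GJW show that this derivative exists almost surely. We include a direct proof.

**Corollary 1.** *In the setting of Theorem 1, $H(0)>Y_W(0)$ with probability one. So, almost surely, $H$ is a polynomial near zero, and in particular is three times differentiable at zero.*

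**Proof.** Let $V(t)=\int_0^tW(s)\,ds$. If $0$ is a point of touch, then $H(0)=H'(0)=0$, and so $V(t)\le H(t)=O(t^2)$ as $t\downarrow0$. On the other hand, by Brownian scaling, the events $\{V(1/n)>n^{-3/2}\}$ all have the same positive probability. So infinitely many of them occur with positive probability, and hence with probability one, by Blumenthal's zero-one law. This is incompatible with the upper bound on $V$. The second statement follows from (2.3). $\square$

## 3. Concluding remarks and open problems

Theorem 2 shows that the existence and uniqueness of the invelope depend only on the continuity and the growth of the path. We close with three comments on the scope of the argument.

1. Our approximating functions are the invelopes of periodic paths. The convergence of the least squares solutions on $[-c,c]$, which is Corollary 4 of GJW, is a separate statement that we have not reproved.

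2. GJW conjectured that the points of touch are isolated. The proof above uses only upper bounds for the gaps between these points. It neither needs nor settles that conjecture.

3. We have treated only the drift $t^4$ and the convex case. Lemma 3 uses that the drift has a constant fourth derivative. Lemma 1 uses that a cubic is determined by its values and slopes at two points. For the $k$-monotone problems with $k>2$ of Balabdaoui and Wellner (2007), two points of touch no longer determine the polynomial piece between them. It would be of interest to find a pathwise substitute for Lemma 1 in that setting.
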